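# Instance-Wise Stability Bounds for Stochastic Programming Problems under a Moment Condition

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the empirical approximation of a stochastic program with compact feasible set and continuous integrand, under a moment condition of order $s>1$. Vogel's estimate $o(n^{1-s})$ for the probability of an $\varepsilon$-deviation of the solutions is strengthened to an inequality with absolute constants, valid for all $n$ and $\varepsilon$. Its main quantity is the squared Hellinger distance $h$ from the true law to the laws whose solutions lie at distance at least $\varepsilon$ and which obey the same moment bound up to a factor 16.

For a fixed feasible set and confidence level, $O(h^{-1}\log M)$ observations give accuracy $2\varepsilon$, where $M$ is a covering number. For $h\le1/2$, every method needs order $h^{-1}$ observations to reach accuracy $\varepsilon/2$ under both the true law and one alternative. The logarithm cannot be removed in general. No convexity, smoothness, uniqueness or growth condition is used. Similar bounds are proved for a trimmed approximation, for the optimality gap under a symmetric moment condition, and for convex Lipschitz programs with sampled constraints.

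**AMS Subject Classification:** Primary: 90C15; Secondary: 62C20, 60E15

**Key words:** stochastic programming, stability, sample average approximation, heavy tails, Hellinger distance, two-point lower bounds.

## 1. Introduction

This paper compares two sample sizes for an individual stochastic program: the one its empirical approximation needs, and the one that no method can undercut.

The program is

$$(P)\qquad \min_{x\in\Gamma}F(x),\qquad F(x)=\mathsf Ef(x,Z),$$

with optimal value $v$ and solution set $X_0$. The set $\Gamma\subset R^p$ is nonempty and compact, with diameter $D$. The integrand is continuous in $x$ and measurable in $z$. It is integrable for each $x\in\Gamma+\kappa B$, where $\kappa>0$ and $B$ is the Euclidean unit ball. Independent copies $Z_1,\dots,Z_n$ of $Z$ and a random closed set $\Gamma_n$ give the approximation

$$(P_n)\qquad \min_{x\in\Gamma_n}F_n(x),\qquad F_n(x)=\frac1n\sum_{i=1}^nf(x,Z_i),$$

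with solution set $X_n$. We write $d$ both for the distance from a point to a set and for the Hausdorff distance, with $d(\emptyset,\Gamma)=\infty$. Our object is

$$p_n(\varepsilon)=\mathsf P\{X_n=\emptyset\ \text{ or }\ d(x,X_0)\ge\varepsilon\text{ for some }x\in X_n\}.$$

VOGEL [17, Theorem 1] proved $p_n(\varepsilon)=o(n^{1-s})$ for fixed $\varepsilon$ and $s>1$ under the following conditions.

**(V)** The values of $f(\cdot,Z)$ and its local lower envelopes on $\Gamma+\kappa B$ belong to $L^s$, and so does its upper envelope on a neighbourhood of $X_0$. Moreover $\mathsf P\{d(\Gamma_n,\Gamma)\ge r\}=o(n^{1-s})$ for every $r>0$.

That result does not say how large $n$ must be for a given $\varepsilon$. JIANG, CHEN and YANG [10] derived further polynomial rates. Finite-sample bounds under heavy tails are due to OLIVEIRA and THOMPSON [15] for Hölder integrands and to LIU and TONG [13] for convex ones. CARMON, LIVNI and YEHUDAYOFF [1] determined, up to a logarithm, the worst-case sample size for bounded convex Lipschitz integrands. Bounds of this kind depend on Lipschitz, variance or growth constants, and can be far too large for a particular problem.

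Optimality for an individual problem has been studied under structural assumptions. CHATTERJEE, DUCHI, LAFFERTY and ZHU [2] used the hardest single alternative as a benchmark in convex optimization. DUCHI and RUAN [7] and DAVIS, DRUSVYATSKIY and JIANG [5] proved asymptotic optimality results at nondegenerate solutions. YANG and YUAN [18] treated linear objectives. They, and JIANG and PANANJADY [11], also show that the empirical approximation can be suboptimal under criteria different from ours.

We bound $p_n(\varepsilon)$ by the hardest single alternative, without such structural assumptions. Theorem 1 is the main inequality and implies Vogel's theorem. Theorem 2 gives the corresponding lower bounds for $\Gamma_n=\Gamma$. Theorems 3 and 4 concern trimming and the optimality gap. Section 3 treats sampled convex constraints without a constraint qualification.

The usual proofs compare a bad decision with a solution of $(P)$. We compare it with a mixture of feasible decisions, supplied by a separation theorem. Several ingredients have predecessors:

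- The Hellinger modulus comes from DONOHO and LIU [6].
- Convex duality links such moduli to estimators of linear functionals in JUDITSKY and NEMIROVSKI [12] and in POLYANSKIY and WU [16].
- Lemma 1 is a heavy-tailed relative of CSISZÁR's inequality for convex sets of measures [3]. It uses the truncation method of FUK and NAGAEV [9].
- DANG, LEE, SONG and VALIANT [4] construct instance-wise alternatives for a scalar mean.

## 2. Estimated Objective Function

We regard the scenarios $\varphi_i=f(\cdot,Z_i)$ as random elements of the space $C$ of continuous functions on $\Gamma+\kappa B$, with law $P_0$. If $\Gamma_n=\Gamma$, one may take $C=C(\Gamma)$ and ignore all conditions involving $\kappa$. We write $Qu=\int u\,dQ$ and $\hat P_nu=n^{-1}\sum_iu(\varphi_i)$.

A *weight* is a lower semicontinuous sublinear function $W:C\to[0,\infty]$ with $W(0)=0$. It is *symmetric* if $W(-\varphi)=W(\varphi)$. A typical weight is a multiple of the Lipschitz constant. Prior knowledge, such as convexity of all scenarios, is expressed by setting $W=\infty$ on the excluded functions.

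Let $\mathcal Q$ be the class of laws $Q$ on $C$ which have a Bochner mean $F_Q$ and satisfy $QW^s\le16$. Let $X(Q)$ be the set of minimizers of $F_Q$ on $\Gamma$, and put

$$H^2(P_0,Q)=1-\int\sqrt{dP_0\,dQ}.$$

We call $G\in C$ *$\varepsilon$-displaced* if all its minimizers on $\Gamma$ have distance at least $\varepsilon$ from $X_0$. For $\lambda\ge0$ define

$$h(\varepsilon,\lambda)=\inf\{H^2(P_0,Q)\mid Q\in\mathcal Q,\ F_Q+\chi\text{ is $\varepsilon$-displaced for some }\chi\text{ with }W(\chi)\le\lambda\},$$

with the value 1 if there is no such $Q$. Put $h(\varepsilon)=h(\varepsilon,0)$. Under (A 1.2) below, functions of weight zero are constant, so $h(\varepsilon)$ involves only the functions $F_Q$.

**Theorem 1:** *Let $s>1$, and let $W$ be a weight with the following properties:*

(A 1.1) $P_0W^s\le1$.

(A 1.2) *There is a finite nondecreasing function $w$, positive on $(0,\infty)$ and with $w(0+)=0$, such that $|\varphi(x)-\varphi(x')|\le W(\varphi)\,w(\|x-x'\|)$ whenever $W(\varphi)<\infty$.*

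(A 1.3) *There is an $a>0$ such that $W(a\|\cdot-y\|)\le1$ for all $y\in\Gamma$.*

*Let $\varepsilon,\gamma>0$, $\lambda\ge0$ and $0<\eta\le h(\varepsilon,8\lambda)/80$, and put $\ell=\lambda+\eta^{1-1/s}$. Choose $r$ with*

$$0<r\le\min\{\kappa,\gamma/4\},\qquad w(2r)<\frac{a\gamma\eta}{20(1+\lambda)},$$

*and let $M$ be the cardinality of a finite $r$-net in $\Gamma$. Then, for every $n$,*

$$p_n(\varepsilon+\gamma)\le\mathsf P\{d(\Gamma_n,\Gamma)\ge r\}+\Delta_n,$$

*where*

$$\Delta_n=(M+1)e^{-n\eta}+nP_0\{W>n\ell\}+(n^{s-1}\ell^s)^{-2}.\tag{1}$$

By Markov's inequality the last two terms may be replaced by $2n^{1-s}\ell^{-s}$. For $\lambda=0$ this equals $2(n\eta)^{1-s}$. Thus, if $\Gamma_n=\Gamma$ and $h=h(\varepsilon)>0$, the choice $\eta=h/80$ gives $p_n(\varepsilon+\gamma)\le\beta$ as soon as

$$n\ge\frac{80}h\max\Big\{\log\frac{2(M+1)}\beta,\ \Big(\frac4\beta\Big)^{1/(s-1)}\Big\}.\tag{2}$$

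Suppose, for example, that the Lipschitz constant of $f(\cdot,Z)$ has $L^s$-norm at most $L$. We can take $W=\operatorname{Lip}/L$, $w(t)=Lt$, $a=L$, $\gamma=\varepsilon$ and $r=\varepsilon h/4000$. Then

$$\log M\le p\log\big(1+8000D/(\varepsilon h)\big).$$

For the converse, a *method* is any measurable, possibly randomized, decision $\hat x_n$ based on $\varphi_1,\dots,\varphi_n$.

**Theorem 2:** *Let (A 1.1) and (A 1.2) hold, and let $\Gamma_n=\Gamma$.*

*(a) If $0<h=h(\varepsilon)\le1/2$, there is a $Q\in\mathcal Q$ such that, for every $n$ and every method,*

$$P_0^n\{d(\hat x_n,X_0)\ge\varepsilon/2\}+Q^n\{d(\hat x_n,X(Q))\ge\varepsilon/2\}\ge\tfrac12e^{-3nh}.$$

*(b) Let $F+\chi$ be $\varepsilon$-displaced, with $0<W(\chi)<\infty$, and let $\varepsilon'<\varepsilon$. There are laws $Q_n\in\mathcal Q$ within total variation distance $O(n^{-s})$ of $P_0$ with the following property. Under sampling from $Q_n$, the problem $(P_n)$ has a solution at distance at least $\varepsilon'$ from $X(Q_n)$ with probability at least $(1-o(1))\,n^{1-s}W(\chi)^{-s}$.*

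By (a), a method with error probability at most $\beta$ under both $P_0$ and $Q$ needs

$$n\ge\frac1{3h}\log\frac1{4\beta},$$

even if it knows these two laws. For fixed $\beta$ and $s$, this matches (2) up to the factor $\log M$ and a constant factor in the accuracy.

We prepare the proof of Theorem 1 with two lemmas. They use only (A 1.1), the existence of the mean $F$, and the fact that $C$ is a separable Banach space.

Fix $0<\eta\le1/80$ and $\lambda\ge0$. Put $\tau=\eta^{-1/s}$, so that $\ell=\lambda+\eta\tau$. Let $\mathcal G$ be the set of Borel functions $g:C\to[-1,1]$ with $P_0g^2\le20\eta$, and define the convex set

$$\mathcal D=\Big\{\int(1+g(\varphi))\,\varphi\,P_0(d\varphi)+(4\lambda+5\eta\tau)\chi\ \Big|\ g\in\mathcal G,\ W(\chi)\le1\Big\}.$$

Let $F_n^{(k)}$ be $n^{-1}$ times the sum of the scenarios that remain when the $k$ of largest weight are deleted. Ties are broken by the index.

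**Lemma 1:** *Let $O_1,\dots,O_M\subset C$ be open convex sets disjoint from $\mathcal D$.*

*(a) With probability at least $1-\Delta_n$, the function $F_n$ lies in none of these sets and $W(F_n)\le5(1+\lambda)\tau$.*

*(b) If $\lambda=0$ and $k=4n\eta$ is an integer, the same holds for $F_n^{(k)}$ with probability at least $1-(M+1)e^{-n\eta}$.*

**Proof.** *Step 1: separation.* Let $O$ be one of the sets, which we may assume nonempty. There are a continuous linear functional $\psi$ and a number $c$ with $\psi<c$ on $O$ and $\psi\ge c$ on $\mathcal D$. Hence

$$K=\sup\{-\psi(\chi)\mid W(\chi)\le1\}$$

is finite and nonnegative, and

$$P_0[(1+g)\psi]\ge c+(4\lambda+5\eta\tau)K\qquad(g\in\mathcal G).\tag{3}$$

By homogeneity, $\psi\ge-KW$ on $\{W<\infty\}$.

Suppose that $K=0$ and $P_0\{\psi>0\}\le20\eta$. Then $\psi\ge0$ almost surely, and (3) with $g=-1_{\{\psi>0\}}$ gives $c\le0$. So almost surely neither $F_n$ nor $F_n^{(k)}$ belongs to $O$. We exclude this case from now on.

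*Step 2: an exponential bound.* For $b>0$ put

$$\psi_b=\max\{-b,\min\{\psi,b\}\},\qquad\sigma(b)=P_0(\psi_b/b)^2.$$

The function $\sigma$ is continuous and nonincreasing, with limits $P_0\{\psi\ne0\}$ at $0$ and $0$ at $\infty$. If $K>0$ and $\sigma(K\tau)\le20\eta$, take $b=K\tau$. Otherwise take $b>K\tau$ with $\sigma(b)=20\eta$. In both cases

$$b\ge K\tau,\qquad-\psi_b/b\in\mathcal G,\qquad\frac{5\eta\tau K}b+\frac{\sigma(b)}4\ge5\eta.$$

Pointwise, $(1-\psi_b/b)\psi\le(1-\psi_b/b)\psi_b$. Therefore (3) with $g=-\psi_b/b$ gives

$$P_0\psi_b\ge b\sigma(b)+c+(4\lambda+5\eta\tau)K.$$

Consider the event

$$A_O=\{\hat P_n\psi_b\le c+4\lambda K+4\eta b\}.$$

Since $e^{-u}\le1-u+\frac34u^2$ for $|u|\le1$, Markov's inequality for $\exp(-\sum_i\psi_b(\varphi_i)/b)$ yields

$$\mathsf P(A_O)\le\exp\Big(n\Big[4\eta-\frac{5\eta\tau K}b-\frac{\sigma(b)}4\Big]\Big)\le e^{-n\eta}.$$

*Step 3: large scenarios.* The following estimate does not depend on $O$:

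$$\mathsf P\{\hat P_n[W1_{\{W>\tau\}}]>4\ell\}\le nP_0\{W>n\ell\}+T^{-2}+e^{-n\eta},\qquad T=n^{s-1}\ell^s.\tag{4}$$

To prove it we may assume $T>1$. Put

$$\theta=\min\Big\{\frac{\log2}\tau,\ \frac{\log T}{n\ell}\Big\}.$$

The function $e^{\theta u}u^{1-s}$ is log-convex. For $\tau\le u\le n\ell$ it is therefore at most

$$\max\{2\tau^{1-s},\,T(n\ell)^{1-s}\}=\max\{2\eta\tau,\ell\}\le2\ell.$$

Hence $e^{\theta u}-1\le\theta ue^{\theta u}\le2\theta\ell u^s$ on this interval. For $V=W1_{\{\tau<W\le n\ell\}}$ we obtain $P_0e^{\theta V}\le e^{2\theta\ell}$, and so

$$\mathsf P\{\hat P_nV>4\ell\}\le e^{-2\theta n\ell}=\max\{4^{-n\ell/\tau},T^{-2}\}.$$

As $\ell/\tau\ge\eta$, this proves (4).

*Step 4: assertion (a).* Suppose that neither the event in (4) nor any $A_O$ occurs. Then

$$W(F_n)\le\hat P_nW\le\tau+4\ell\le5(1+\lambda)\tau.$$

The inequality $\psi<-b$ forces $W>\tau$, so $\psi\ge\psi_b-KW1_{\{W>\tau\}}$. Consequently

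$$\psi(F_n)>c+4\lambda K+4\eta b-4K(\lambda+\eta\tau)\ge c,$$

and $F_n\notin O$.

*Step 5: assertion (b).* The number of $i$ with $W(\varphi_i)>\tau$ is binomial with mean at most $n\eta$. It exceeds $k=4n\eta$ with probability at most $e^{(e-1)n\eta-4n\eta}\le e^{-n\eta}$. Otherwise all retained scenarios satisfy $W\le\tau$, and hence $\psi\ge\psi_b$. Then $W(F_n^{(k)})\le\tau$, and outside $A_O$ we have

$$\psi(F_n^{(k)})\ge\hat P_n\psi_b-kb/n>c.\qquad■$$

**Lemma 2:** *Let $G\in\mathcal D$ and $W(\chi')\le1$. There are $m>0$, $Q\in\mathcal Q$ and $\chi''\in C$ such that*

$$G+\eta\tau\chi'=m(F_Q+\chi''),\qquad W(\chi'')\le8\lambda,\qquad H^2(P_0,Q)\le26\eta.$$

*For $\lambda=0$ one can take $\chi''=0$.*

**Proof.** Let $R=uP_0+R_1$ have finite total mass $m>0$, where $u\ge0$ and $R_1$ is a nonnegative measure. For $Q=R/m$ we have

$$H^2(P_0,Q)\le P_0(\sqrt u-1)^2+R_1(C).\tag{5}$$

Indeed, put $\rho=1-H^2(P_0,Q)$. Then $\sqrt m\,\rho\ge P_0\sqrt u$, and the right side of (5) equals

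$$m+1-2P_0\sqrt u\ge m+1-2\sqrt m\,\rho\ge1-\rho^2\ge1-\rho.$$

Now represent $G$ by $g$ and $\chi$ as in the definition of $\mathcal D$. Write $[\varphi]$ for the unit mass at $\varphi$, and take

$$R=(1+g)P_0+5\eta[\tau\chi]+\eta[\tau\chi'].$$

Then $m\ge1-\sqrt{20\eta}\ge1/2$ and $RW^s\le2+6\eta\tau^s=8$, so $Q\in\mathcal Q$. By (5), $H^2(P_0,Q)\le P_0g^2+6\eta\le26\eta$. Finally put $\chi''=4\lambda\chi/m$. ■

**Proof of Theorem 1.** Put $\delta=a\gamma\eta\tau/2$. For each net point $y$ with $d(y,X_0)\ge\varepsilon+\gamma/2$, define the open convex set

$$O_y=\{G\in C\mid G(y)<\min_\Gamma G+\delta\}.$$

Suppose that $G\in O_y\cap\mathcal D$. Every minimizer $x$ of $G+\eta\tau a\|\cdot-y\|$ on $\Gamma$ satisfies

$$\eta\tau a\|x-y\|\le G(y)-G(x)<\delta,$$

that is, $\|x-y\|<\gamma/2$. So this function is $\varepsilon$-displaced. Lemma 2 and (A 1.3) give $h(\varepsilon,8\lambda)\le26\eta$, contrary to the choice of $\eta$. Thus every $O_y$ is disjoint from $\mathcal D$.

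Assume now that $d(\Gamma_n,\Gamma)<r$ and that the conclusion of Lemma 1(a) holds. Then $\Gamma_n$ is a nonempty compact subset of $\Gamma+\kappa B$, so $X_n\ne\emptyset$.

Suppose that $x\in X_n$ and $d(x,X_0)\ge\varepsilon+\gamma$. Some net point $y$ has $\|x-y\|\le2r\le\gamma/2$, so $O_y$ is defined. For $x'\in\Gamma$ choose $x''\in\Gamma_n$ with $\|x'-x''\|\le r$. Since $F_n(x)\le F_n(x'')$, condition (A 1.2) gives

$$F_n(y)-F_n(x')\le2w(2r)W(F_n)\le10(1+\lambda)\tau\,w(2r)<\delta.$$

Hence $F_n\in O_y$, a contradiction. ■

**Proof of Theorem 2.** (a) This is Le Cam's two-point argument. Since $-2\log(1-h)<3h$, there is a $Q\in\mathcal Q$ such that $F_Q$ is $\varepsilon$-displaced and $(1-H^2(P_0,Q))^2\ge e^{-3h}$. No point has distance less than $\varepsilon/2$ from both $X_0$ and $X(Q)$. The sum of the two error probabilities is therefore at least

$$\int\min\{dP_0^n,dQ^n\}\ge\frac12\Big(\int\sqrt{dP_0^n\,dQ^n}\Big)^2\ge\frac12e^{-3nh},$$

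where the first inequality follows from the Cauchy–Schwarz inequality.

(b) For large $n$ put $\pi_n=(nW(\chi))^{-s}$ and

$$Q_n=(1-\pi_n)P_0+\pi_n[(n-1)\chi].$$

Then $Q_nW^s\le2$. Since $n\pi_n\to0$, we have $F_{Q_n}\to F$ uniformly, so $X(Q_n)\subset X_0+o(1)B$.

With probability $(1-o(1))n\pi_n$, exactly one scenario comes from the second component. Given this event, $F_n$ is distributed as a positive multiple of $F_{n-1}+\chi$, with $F_{n-1}$ sampled from $P_0$. By the law of large numbers in $C$, its minimizers approach the set of minimizers of $F+\chi$ in probability. That set has distance at least $\varepsilon$ from $X_0$. ■

To relate $h$ to growth conditions, put

$$\lambda^*(\varepsilon)=\inf\{W(\chi)\mid F+\chi\text{ is $\varepsilon$-displaced}\}\in[0,\infty].$$

**Proposition 1:** *Let (A 1.1) and (A 1.2) hold for a symmetric weight, and put $\nu=\max\{2,s/(s-1)\}$. Then*

$$\lambda^*(\varepsilon)\ge\inf\Big\{\frac{F(x)-v}{w(d(x,X_0))}\ \Big|\ x\in\Gamma,\ d(x,X_0)\ge\varepsilon\Big\}>0,$$

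*and, for $0\le\lambda<\lambda^*(\varepsilon)$,*

$$h(\varepsilon,\lambda)\ge\min\Big\{1,\ \frac14\Big(\frac{\lambda^*(\varepsilon)-\lambda}{17}\Big)^\nu\Big\}.$$

**Proof.** Let $x$ minimize $F+\chi$, and let $x_0$ be a point of $X_0$ nearest to $x$. Then

$$F(x)-v\le\chi(x_0)-\chi(x)\le W(\chi)\,w(d(x,X_0)).$$

This gives the first inequality. Positivity follows from compactness.

Let $Q\in\mathcal Q$, $S=P_0+Q$ and $u=d|Q-P_0|/dS$. Then $0\le u\le1$ and $Su^\nu\le Su^2\le4H^2(P_0,Q)$. The exponent conjugate to $\nu$ is $s'=\min\{s,2\}$, and $SW^{s'}\le17$. Symmetry of $W$ and the inequalities of Jensen and Hölder give

$$W(F_Q-F)\le S(Wu)\le17\,(4H^2(P_0,Q))^{1/\nu}.$$

If $F_Q+\chi$ is $\varepsilon$-displaced and $W(\chi)\le\lambda$, the left side is at least $\lambda^*(\varepsilon)-\lambda$. ■

For a symmetric weight with $\lambda^*(\varepsilon)<\infty$ we may thus take $\lambda=\lambda^*(\varepsilon)/16$ in Theorem 1. The polynomial part of the bound is then at most $2\cdot16^s\,n^{1-s}\lambda^*(\varepsilon)^{-s}$. By Theorem 2(b), this order is attained near $P_0$ at every accuracy $\varepsilon'<\varepsilon$.

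**Corollary:** *Theorem 1 implies that $p_n(\varepsilon)=o(n^{1-s})$ under (V).*

**Proof.** By Fatou's lemma $F$ is lower semicontinuous, so $X_0$ is nonempty and compact. We may take $\varepsilon$ small. By compactness there is then a $V(Z)\in L^s$ with $f\ge-V$ on $\Gamma+\kappa B$ and $f\le V$ on $U=\{x\mid d(x,X_0)<\varepsilon\}$.

The means of $f^j=\min\{f,V+j\}$ are continuous, increase to $F$, and equal $F$ on $U$. For large $j$ they exceed $v$ on the compact set $\Gamma\setminus U$, so they have the solution set $X_0$. Moreover $f^j\le f$, with equality on $U$. If $\Gamma_n\subset\Gamma+\kappa B$ and $(P_n)$ has a solution outside $U$, the same is therefore true for $f^j$. Hence we may assume that the supremum norm of $f(\cdot,Z)$ belongs to $L^s$.

Let $\omega_t(\varphi)$ be the modulus of continuity of $\varphi$, and let $t_0$ be the diameter of $\Gamma+\kappa B$. By dominated convergence there are strictly decreasing positive numbers $t_i\le2^{-i}t_0$ with $\|\omega_{t_i}(\varphi_1)\|_{L^s}\le4^{-i}$ for $i\ge1$. Put

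$$c_0=1+\|\omega_{t_0}(\varphi_1)\|_{L^s},\qquad W=c_0^{-1}\sup_{i\ge0}2^i\omega_{t_i}.$$

This symmetric weight satisfies (A 1.1)–(A 1.3) with $a=c_0/t_0$, where $w=c_02^{-i}$ on $(t_{i+1},t_i]$ and $w=c_0$ beyond $t_0$.

By Proposition 1, $h(\varepsilon/2)>0$. Apply Theorem 1 with $\lambda=0$ and with $\varepsilon/2$ in place of both $\varepsilon$ and $\gamma$. Since $t^sP_0\{W>t\}\to0$, every term is $o(n^{1-s})$. ■

The factor $\log M$ in (2) cannot be avoided in general, whatever method is used.

**Example 1:** Let $\Gamma_n=\Gamma=\{0,1,\dots,J\}$ and $f(0,Z)=0$. Let $f(1,Z),\dots,f(J,Z)$ be independent, each equal to $-1$ or $2$ with probability $1/2$. Take $s=2$, $W(\varphi)=(\max\varphi-\min\varphi)/3$ and $w(t)=3\min\{t,1\}$. Then $X_0=\{0\}$ and $M\le J+1$. By Proposition 1, $h(1)$ exceeds a positive constant independent of $J$.

Let $Q_j$ be $P_0$ conditioned on $\varphi(j)=-1$, so that $X(Q_j)=\{j\}$. The likelihood ratios $dQ_j^n/dP_0^n$ are independent under $P_0^n$, with variance $2^n-1$. For $2^n\le J$, the average of the $Q_j^n$ is thus within total variation distance $1/2$ of $P_0^n$. Consequently, if $n\le\log_2J$, every method has error at least $1/2$ with probability at least $1/4$ under $P_0$ or one of the $Q_j$.

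On the other hand, Theorem 1 can improve on growth-based bounds by an arbitrarily large power of $\varepsilon$.

**Example 2:** Let $\Gamma_n=\Gamma=[-1,1]^2$, $F(x)=x_1^2+x_2^{2j}$ and $f(x,Z)=F(x)+Zx_1$, where $\mathsf EZ=0$ and $\mathsf EZ^2=1$. For $0<\varepsilon<1/2$ put $a=\varepsilon^{2j-2}$ and

$$W(\varphi)=\inf\Big\{\frac{|\alpha_1|+|\alpha_2|}2+\frac{\operatorname{Lip}\zeta}a\ \Big|\ \varphi=\alpha_1F+\alpha_2x_1+\zeta\Big\}.$$

Conditions (A 1.1)–(A 1.3) hold with $s=2$ and $w(t)=L_jt$, where $L_j$ depends only on $j$.

Let $W(\chi)\le\lambda\le1/4$, and let $x$ minimize $F+\chi$. Replacing one coordinate of $x$ by zero shows that $|x_1|\le6\lambda$ and $|x_2|^{2j-1}\le2a\lambda$. Hence $\lambda^*(\varepsilon)\ge c_j\varepsilon$ with $c_j>0$. By Proposition 1 and (2), $O(\varepsilon^{-2}\log(1/\varepsilon))$ observations give accuracy $2\varepsilon$ at fixed confidence.

A bound that uses only the growth of $F$ and the Lipschitz constant of the noise must also cover $F(x)+Zx_2$. For normal $Z$, that problem needs order $\varepsilon^{2-4j}$ observations.

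The polynomial dependence on $\beta$ in (2) disappears when a few scenarios are deleted. For means, this effect of trimming is known; see LUGOSI and MENDELSON [14].

**Theorem 3:** *Let (A 1.1)–(A 1.3) hold, and let $k$ be an integer with $1\le k\le nh(\varepsilon)/20$. Choose $r$ and $M$ as in Theorem 1, with $\lambda=0$ and $\eta=k/(4n)$. If $F_n$ is replaced by $F_n^{(k)}$ in $(P_n)$, then*

$$p_n(\varepsilon+\gamma)\le\mathsf P\{d(\Gamma_n,\Gamma)\ge r\}+(M+1)e^{-k/4}.$$

**Proof.** Use Lemma 1(b) instead of Lemma 1(a) in the proof of Theorem 1. ■

The procedure uses only $k$ and the ordering of the weights. For $\Gamma_n=\Gamma$, $0<h=h(\varepsilon)\le1/2$ and $k=\lfloor nh/20\rfloor$, the bound is $O(e^{-nh/80})$. Its exponent agrees with that of Theorem 2(a) up to an absolute factor.

We next measure the error by the optimality gap. A point of $\Gamma$ is *$t$-optimal* for $G$ if its value is at most $\min_\Gamma G+t$. Let $\tilde h(t)$ be the infimum of $H^2(P_0,Q)$ over those $Q\in\mathcal Q$ for which no point is $t$-optimal for both $F$ and $F_Q$. If there is no such $Q$, put $\tilde h(t)=1$.

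**Theorem 4:** *Let $\Gamma_n=\Gamma$, and let (A 1.1) and (A 1.2) hold for a symmetric weight. Let $t>0$ and $0<\eta\le\tilde h(t)/2500$. Choose $r>0$ with $w(r)\le t\eta/6$, and let $M$ be the cardinality of a finite $r$-net in $\Gamma$. Then, with $\lambda=0$ in (1),*

$$\mathsf P\{F(x)>v+7t\text{ for some }x\in X_n\}\le\Delta_n.$$

*Conversely, if $0<\tilde h(t)\le1/2$, there is a $Q\in\mathcal Q$ with the following property. For every method, the probabilities of not being $t$-optimal under $P_0$ and under $Q$ add up to at least $\frac12e^{-3n\tilde h(t)}$.*

**Proof.** The converse is proved like Theorem 2(a).

For net points $y$ with $F(y)>v+6t$, put $O_y=\{G\mid G(y)<\min_\Gamma G+t\}$. Suppose that $G\in O_y\cap\mathcal D$ is represented by $g$ and $\chi$. Let $R_-$ be the image of $(1+2g)_-P_0$ under $\varphi\mapsto-\varphi$, and put

$$R=(1+2g)_+P_0+R_-+10\eta[\tau\chi].$$

Then $\int\varphi\,dR=2G-F$ and $RW^s\le13$. The mass $m=P_0|1+2g|+10\eta$ lies in $[13/16,2]$, because $\eta\le1/2500$. Thus $Q=R/m\in\mathcal Q$.

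Pointwise, $(\sqrt{(1+2g)_+}-1)^2+(1+2g)_-\le4g^2$. So (5) gives $H^2(P_0,Q)\le90\eta<\tilde h(t)$. But if $x$ is $t$-optimal for $F$, then

$$m\big(F_Q(x)-F_Q(y)\big)=2\big(G(x)-G(y)\big)+F(y)-F(x)>3t,$$

and $x$ is not $t$-optimal for $F_Q$. This contradicts the definition of $\tilde h(t)$. Hence the sets $O_y$ are disjoint from $\mathcal D$.

Assume the conclusion of Lemma 1(a), and suppose that $x\in X_n$ has $F(x)>v+7t$. A net point $y$ within distance $r$ of $x$ satisfies

$$F(y)\ge F(x)-w(r)>v+6t,\qquad F_n(y)-F_n(x)\le5\tau w(r)<t.$$

Thus $F_n\in O_y$, a contradiction. ■

## 3. Estimated Constraints

In Theorem 1 the error of $\Gamma_n$ enters as a separate term. For convex expected-value constraints it can be included in $h$.

Let $\Gamma$ be convex, and let $f_0,\dots,f_q$, $q\ge1$, be continuous and convex in $x\in\Gamma$ and measurable in $z$. We now take $C=C(\Gamma)^{q+1}$ and $\varphi_i=(f_j(\cdot,Z_i))_{j=0}^q$, with mean $F$ and sample mean $F_n$. For $G\in C$, let $X(G)$ be the possibly empty solution set of

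$$\min\{G_0(x)\mid x\in\Gamma,\ G_j(x)\le0,\ j=1,\dots,q\}.$$

Assume that $X_0=X(F)$ is nonempty, and put $X_n=X(F_n)$. We call $G$ $\varepsilon$-displaced if no point of $X(G)$ has distance less than $\varepsilon$ from $X_0$. This includes infeasible programs. The definitions of $\mathcal Q$, $h(\varepsilon)$ and $p_n(\varepsilon)$ carry over.

**Theorem 5:** *Let $s>1$, and let $W$ be a weight on $C$ for which there are $L,a>0$ with the following properties:*

(A 5.1) $P_0W^s\le1$.

(A 5.2) *The supremum norm and the Lipschitz constant of each component of $\varphi$ are at most $LW(\varphi)$.*

(A 5.3) *For $y\in\Gamma$ and $|t|\le1$, the vector whose components all equal $a(\|\cdot-y\|+t)$ has weight at most 1.*

*Let $\varepsilon>0$, $0<\gamma\le1$ and $0<\eta\le h(\varepsilon)/80$. Put*

$$r=\min\Big\{\frac\gamma2,\frac{a\gamma\eta}{64L}\Big\},\qquad M=2\Big(1+\frac{2D}r\Big)^p\Big(1+\frac2r\Big)^{q+1}.$$

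*Then $p_n(\varepsilon+\gamma)\le\Delta_n$ for every $n$, with $\lambda=0$ in (1).*

*The lower bound of Theorem 2(a) remains valid if declaring an infeasible program infeasible counts as a correct answer.*

**Proof.** The proof of the lower bound is unchanged, since no answer is correct for both laws.

For the upper bound we use the theorem of FAN, GLICKSBERG and HOFFMAN [8]: if finitely many real convex functions on a convex set are nowhere all negative, some convex combination of them is everywhere nonnegative.

Choose an $r$-net in $\Gamma$. Choose also $r$-nets, for the $\ell_1$-norm, in the simplex of probability vectors $\pi=(\pi_0,\dots,\pi_q)$ and in its face $\pi_0=0$. Put $\delta=a\gamma\eta\tau/4$ and

$$\Lambda_{y,\pi}(G,x)=\pi_0\big(G_0(x)-G_0(y)\big)+\sum_{j\ge1}\pi_jG_j(x).$$

For net points $y$ with $d(y,X_0)\ge\varepsilon+\gamma/2$ and net points $\pi$ of the simplex, define

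$$O_{y,\pi}=\Big\{G\ \Big|\ \max_{j\ge1}G_j(y)<\delta,\ \min_{x\in\Gamma}\Lambda_{y,\pi}(G,x)>-\delta\Big\}.$$

For net points $\pi$ of the face, define

$$O_\pi=\Big\{G\ \Big|\ \min_\Gamma\sum_{j\ge1}\pi_jG_j>-\delta\Big\}.$$

These sets are open and convex. By the usual volume bound, the nets can be chosen so that there are at most $M$ of them.

We show that they are disjoint from $\mathcal D$. If $G\in O_{y,\pi}$, add $\eta\tau a\|\cdot-y\|-\delta$ to every component and call the result $G'$. The point $y$ is feasible for $G'$. Hence every $x\in X(G')$ satisfies

$$0\ge\Lambda_{y,\pi}(G',x)>\eta\tau a\|x-y\|-2\delta.$$

Thus $\|x-y\|<\gamma/2$, and $G'$ is $\varepsilon$-displaced. If $G\in O_\pi$, adding $\eta\tau a\|\cdot-y\|+\delta$ to every component, for any $y\in\Gamma$, makes the program infeasible. In both cases $G\in\mathcal D$ would imply $h(\varepsilon)\le26\eta$ by Lemma 2 and (A 5.3), which is impossible.

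Now assume the conclusion of Lemma 1(a). The components of $F_n$ then have supremum norm and Lipschitz constant at most $5\tau L$.

Suppose that $x\in X_n$ and $d(x,X_0)\ge\varepsilon+\gamma$. The quoted theorem gives a $\pi'$ with $\Lambda_{x,\pi'}(F_n,\cdot)\ge0$ on $\Gamma$. Pass to net points $y$ and $\pi$ within distance $r$ of $x$ and $\pi'$. This changes $\Lambda$ by at most $15\tau Lr<\delta$, and the constraint values at $y$ are at most $5\tau Lr<\delta$. Hence $F_n\in O_{y,\pi}$.

If $X_n=\emptyset$, the sample program is infeasible. The same argument, applied to the constraints alone, puts $F_n$ in some $O_\pi$. Both cases contradict Lemma 1(a). ■

**Remarks:**

1. Neither $W$ nor $h$ enters the untrimmed approximation. Theorems 1, 4 and 5 may therefore be applied with whichever admissible weight gives the best bound.

2. The comparison with all methods concerns $\Gamma_n=\Gamma$ and the setting of Section 3. We do not claim that the term $\mathsf P\{d(\Gamma_n,\Gamma)\ge r\}$ in Theorem 1 is optimal.

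3. For a Lipschitz or Hölder modulus $w$, the quantity $\log M$ is $p$ times a logarithm. For an arbitrary modulus it may be much larger. Under additional structure, chaining or strong convexity can reduce this factor [13], [15]. Example 1 shows that it cannot always be removed.
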